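# Matching Bounds for Irrevocable Priority-Based Load Shedding without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately discrete loads can be shed in order of criticality when the relays exchange no messages. Each relay knows its own load, reads the remaining power imbalance with error at most $\varepsilon$ after each of $T$ synchronous stages, and cannot undo a trip. The power loss is constant, the loads have size at most $\bar\ell$, and their criticalities are distinct values among $K$ levels. When all relays receive the same readings, we prove that the minimax expected amount of misallocated load is $\Theta\big((\bar\ell+\varepsilon)\ln K/\ln T\big)$. This holds for large $K$, for $\varepsilon\le K^{1/4}\bar\ell$, and for $(\ln K)^4\le T\le K^{\gamma}$, where $\gamma>0$ is a small absolute constant. The upper bound needs no knowledge of the power loss or of the distribution of criticalities. Randomization is essential: with exact readings, the optimal deterministic error is of order $\bar\ell K/T$ in this range. If every relay has its own adversarial reading error, the same order is attained with any fixed confidence, provided that $\varepsilon\ge\bar\ell\ln T$ and the relays share random numbers. Lossless swing networks that remain in synchronism supply such readings from local phase measurements.

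## I. INTRODUCTION

Under-frequency load shedding is the last defense of a power system against a sudden loss of generation. Ideally it disconnects the least critical loads, and only as many as are needed. Which loads these are depends on the demands and criticalities of all other loads, so it is natural to compute the answer over a communication network. That network, however, may fail during the very event that calls for shedding.

Relays that cannot communicate still share one signal, because the frequency reveals the remaining imbalance. They can use this signal to learn about one another only by tripping loads, and a load tripped for that purpose may be one that should have stayed connected. This paper determines the cost of such learning.

### A. Literature Review

Our starting point is the work of Aghajan, Jimenez-Aparicio, Ropp and Poveda [1]. They reduce priority-based shedding of discrete loads to locating a threshold of a cumulative criticality function, and they find this threshold by consensus over a time-varying network. Their method uses a known gap between criticality values and convergent estimates of the power loss. The continuous version of the problem is treated in [2], also with communication.

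Local frequency feedback is known to solve convex allocation problems for continuously adjustable loads [3]. For on–off loads, [4] obtains near-optimal equilibria from designed switching thresholds and information about aggregate demand. In [5], frequency thresholds are assigned to devices according to priority. We are not aware of minimax bounds for irrevocable trips when the population of loads is unknown.

The closest selection problem arises in multiple access. Timer schemes [6] select the best node from a known distribution of metrics, and tree algorithms [7] resolve contention through repeated transmissions. In our problem the distribution is unknown, each agent acts at most once, and its action is also its final allocation.

We borrow four ideas:

- the traversal of a tree of intervals [7];
- counting by geometrically varying participation probabilities [8];
- the one-way communication lower bound for comparing two integers [9];
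- agreement on a noisy quantity through a shared random threshold, in the spirit of [10].

### B. Contributions

Theorem 1 determines, up to absolute constants and in the range stated in the abstract, the least error achievable from common readings. The error is logarithmic in the number of criticality levels, however large the power loss and however the loads are distributed. No scheme does better, even one that knows the power loss in advance. This is the price of giving up the communication network of [1].

Proposition 1 shows that deterministic relays are exponentially worse when $T$ is polylogarithmic in $K$. Theorem 2 treats relays whose readings disagree. It uses shared random numbers, and it matches the lower bound when $\varepsilon\ge\bar\ell\ln T$.

These are order results with large constants. They are not proposed as relay settings.

### C. Organization

Section II formulates the problem, and Section III presents the algorithm and the results. Section IV contains the analysis. Section V derives the measurement model from the swing equations, and Section VI concludes. The auxiliary lemmas are proved in the Appendix.

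## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notation

For a set $S$ of loads, $w(S)$ is its total demand. We write $\triangle$ for symmetric difference and $H(\cdot)$ for entropy in nats. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

### B. The Priority-Based Load-Shedding Problem

Load $i$ has a demand $\ell_i\in(0,\bar\ell]$ and a *key* $z_i\in\{0,\dots,K-1\}$, where $K\ge3$. A smaller key means a less critical load. A constant power loss $P>0$ occurs.

**Assumption 1.** The keys are distinct, and the total demand is at least $P$.

There are therefore at most $K$ loads, and $P\le K\bar\ell$.

**Remark 1.** Distinct criticalities in $[0,1]$ separated by a gap $c$, as in [1], give keys with $K=\lfloor1/c\rfloor+1$. If $m$ loads have ties, appending serial numbers breaks the ties and replaces $K$ by $Km$.

The optimal set $\mathcal A^*$ is the shortest initial segment of the loads, in key order, with $w(\mathcal A^*)\ge P$. We call its last load *marginal*. The *error* of a shed set $S$ is

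$$\operatorname{err}(S)=w(S\triangle\mathcal A^*).$$

Since $w(\mathcal A^*)<P+\bar\ell$, we have

$$w(S)\ge P\quad\Longrightarrow\quad \operatorname{err}(S)\le 2\,w(S\setminus\mathcal A^*)+\bar\ell. \tag{1}$$

### C. Schemes without Communication

Time is divided into synchronous stages $t=1,\dots,T$. Let $S_t$ be the set shed by the end of stage $t$, with $S_0=\emptyset$ and $S_{t-1}\subseteq S_t$. Loads not yet shed are *live*. The *residual* is $r(t)=P-w(S_t)$.

**Assumption 2.** For $t=0,\dots,T$, the relay of load $i$ receives a reading $y_i(t)$ with $|y_i(t)-r(t)|\le\varepsilon$. The reading errors may depend arbitrarily on the instance and on the past, but not on random numbers that have not yet been used.

The readings are *common* if $y_i(t)$ does not depend on $i$. We put $\sigma=\bar\ell+\varepsilon$.

**Definition 1.** A *scheme* decides whether a live load trips in stage $t$ from its own key and demand, its readings before stage $t$, and random numbers, which may be shared. It may depend on $K,T,\bar\ell,\varepsilon$. The *minimax error* is

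$$\mathcal E(K,T)=\inf_{\text{schemes}}\ \sup\ \mathbb E\operatorname{err}(S_T),$$

where the supremum is over all instances and all common readings satisfying Assumptions 1 and 2.

## III. MAIN RESULTS

### A. Sweeps and the Key Tree

Let $J=\lceil\log_2K\rceil$ and $\rho_k=2^{k-J}$ for $k=0,\dots,J$.

**Definition 2.** A *sweep* consists of steps $k=0,\dots,J$, each lasting one stage. In step $k$, every participating live load trips independently with probability $\rho_k$. A load may withdraw between steps, but it may not join late.

We denote by $Z_k$ the demand shed in steps $0,\dots,k$. A relay's *observed drop* $Y_k$ is its reading before the sweep minus its reading after step $k$. Thus $|Y_k-Z_k|\le2\varepsilon$.

Fix an integer $d\ge2$ and write the keys with $h=\lceil\log_dK\rceil$ digits in base $d$. Their prefixes are the nodes of a $d$-ary tree. A node *contains* the loads whose keys extend it, so a leaf contains at most one load.

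### B. A Communication-Free Load-Shedding Algorithm

Let $V=\lceil C_0\,d\,h\ln K\rceil$, where $C_0$ is sufficiently large. Every relay runs the following algorithm with a parameter $\Delta$.

> **Algorithm 1.**
>
> 1. Set $v$ to the root.
> 2. Repeat $V$ times, allotting $J+2$ stages to each repetition:
>    - Let $y$ be the latest reading. If $y\le\Delta$, or if the traversal has ended, *freeze*: stay idle until line 3.
>    - Run the test on $v$. It declares $v$ *open* or *closed*. A leaf is always declared closed.
>    - If $v$ is open, move to its first child. Otherwise move to the next node in depth-first order outside the subtree of $v$.
> 3. Join a final sweep, and withdraw as soon as a reading is at most $-\varepsilon$. The reading that precedes this sweep counts.

> **Test 1 (common readings).** The live loads in $v$ perform a sweep. If $Y_k>2\sigma+\rho_ky/8$ after some step $k$, the sweep stops and $v$ is open. Otherwise $v$ is closed.

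We point out three properties.

(a) The algorithm uses at most $T_d=(V+1)(J+2)=O(d\,h\ln^2K)$ stages.

(b) It always sheds at least $P$. If a relay withdraws from the final sweep, the residual is already nonpositive. If none does, every load trips, because $\rho_J=1$.

(c) Testing a node contained in $\mathcal A^*$ causes no error, however many loads trip. Only the ancestors of the marginal load are costly, and each will be shown to cost $O(\sigma)$.

**Theorem 1.** *There are absolute constants $\gamma,c_1,c_2,K_0>0$ such that the following holds for $K\ge K_0$ and $0\le\varepsilon\le K^{1/4}\bar\ell$.*

*(i) If $(\ln K)^4\le T\le K^\gamma$, then*

$$c_1(\bar\ell+\varepsilon)\frac{\ln K}{\ln T}\ \le\ \mathcal E(K,T)\ \le\ c_2(\bar\ell+\varepsilon)\frac{\ln K}{\ln T}.$$

*The upper bound is attained by Algorithm 1 with Test 1, $d=\lceil T^{1/8}\rceil$ and $\Delta=4\sigma$. This scheme uses only private random numbers.*

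*(ii) If $1\le T\le\gamma\ln K$, then $\mathcal E(K,T)\ge\frac1{16}(\bar\ell+\varepsilon)K^{1/(64T)}$.*

*Both lower bounds hold even if the relays know $P$, the number of loads, and all demands.*

Part (ii) shows that a bounded number of stages forces an error polynomial in $K$. Without randomization, the error remains polynomial for far longer.

**Proposition 1.** *Let $\varepsilon=0$. For all $K$ and $T$, the minimax error of deterministic schemes lies between $\bar\ell\lfloor K/(2T+2)\rfloor$ and $\bar\ell\lceil K/T\rceil$.*

### C. Variation for Individual Readings

If readings differ, two relays may reach different verdicts on a node and then traverse different parts of the tree. The next test makes this unlikely. Fix $\delta\in(0,1)$, and set

$$a=\tfrac1{100},\qquad s=\varepsilon+\bar\ell\ln(6T_d/\delta),\qquad \Delta=C_1(s+\varepsilon/\delta),$$

where $C_1$ is sufficiently large.

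> **Test 2 (individual readings).** Each unfrozen relay uses its own $v$, $y$ and $Y_k$.
>
> 1. If its load is live and lies in $v$, it joins a sweep. It withdraws once $Y_k>10s$.
> 2. It sets $\hat\mu=s/\rho_k$ for the first $k$ with $Y_k>5s$. If there is no such $k$, it sets $\hat\mu=0$.
> 3. In one extra stage, a live load in $v$ trips if $\hat\mu\le ay$.
> 4. Let $\xi$ be a fresh shared random number, uniform on $[a^3,2a^3]$. The node is open if $\hat\mu>a^2y$, or if the observed drop over the whole test exceeds $\xi y$. Otherwise it is closed.

**Theorem 2.** *Under Assumptions 1 and 2, with arbitrary individual readings, Algorithm 1 with Test 2 always sheds at least $P$. With probability at least $1-\delta$, its error is at most*

$$C\Big[\big(\varepsilon+\bar\ell\ln(T_d/\delta)\big)h+\varepsilon/\delta\Big].$$

*Suppose in addition that $\delta<1/7$ is fixed, that $K,T,\varepsilon$ are as in Theorem 1(i), and that $\varepsilon\ge\bar\ell\ln T$. Then the least error that a $T$-stage scheme can guarantee with probability $1-\delta$ is $\Theta(\varepsilon\ln K/\ln T)$, with constants depending only on $\delta$.*

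## IV. ANALYSIS AND PROOFS

### A. Auxiliary Results

A *visit* is one execution of the test. For a visit, $R$ denotes the residual at its start, and $\mu$ denotes the total demand of the loads that begin its sweep. A node is *critical* if it contains the marginal load.

**Lemma 1.** *Consider an initial sequence of visits in which all relays test the same node and $R\ge\bar\ell$. Suppose that every node closed so far contains no live load.*

*(a) Each visited node either contains only loads of $\mathcal A^*$ or is critical. In the latter case, $\mu\ge R$.*

*(b) The sum of $\min\{1,\mu/R\}$ over these visits is at most $(h+1)(1+\ln K)$.*

There are $h+1$ critical nodes, and each is visited at most once. Also, if $n$ nodes are opened, then at most $1+dn$ nodes are visited.

**Lemma 2.** *Suppose that loads of total demand $\mu$ perform a sweep and all withdraw at the same time.*

*(a) For $\lambda>0$, the probability that $Z_k\ge2\rho_k\lambda$ for some $k$ is at most $\mu/\lambda$.*

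*(b) Let $B\ge0$. If step $k+1$ is performed only when $Z_k\le B+\rho_k\mu/4$, then the expected demand shed is at most $16B+33\bar\ell$.*

For a general sweep, let $X_k$ be the demand shed in step $k$. Let $x_k$ be $\rho_k$ times the live demand participating in that step. We call the sweep *regular* if, for every $k$,

$$x_k/2-s\le X_k\le2x_k+s,\qquad Z_k\le2(x_0+\dots+x_k)+s. \tag{2}$$

**Lemma 3.** *Let $s\ge\bar\ell$.*

*(a) A sweep fails to be regular with probability at most $3(J+1)e^{-s/\bar\ell}$.*

*(b) If a sweep is regular and no load participates after the demand shed has exceeded $B\ge0$, then the sweep sheds at most $9(B+s)$.*

**Lemma 4.** *If the sweep of Test 2 is regular, then it sheds at most $117s$, and every unfrozen relay obtains an estimate satisfying*

$$\hat\mu\le2\mu,\qquad \mu\le32\hat\mu+7s. \tag{3}$$

*This holds even if the relays test different nodes.*

### B. The Upper Bound for Common Readings

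**Proposition 2.** *With common readings and $\Delta=4\sigma$, Algorithm 1 with Test 1 has expected error at most $C\sigma h$.*

*Proof.* All relays follow the same traversal and freeze together. At every visit $R>3\sigma$, so $R/2\le y\le2R$.

Opening a node requires, for some $k$,

$$Z_k>2\sigma-2\varepsilon+\rho_ky/8\ \ge\ 2\bar\ell+\rho_kR/16. \tag{4}$$

A leaf never satisfies (4). Every closed node has therefore completed its sweep and contains no live load, so Lemma 1 applies.

*The traversal finishes in time.* By (4) and Lemma 2(a), a visit opens its node with conditional probability at most $p=\min\{1,32\mu/R\}$. By Lemma 1(b), these numbers sum to at most $L=32(h+1)(1+\ln K)$ along every execution.

Let $I$ indicate that a given visit opens its node. Then $\mathbb E[2^I\mid\text{past}]\le e^p$. Hence the number $n$ of opened nodes satisfies $\mathbb E\,2^n\le e^L$, and Markov's inequality gives

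$$\Pr\{n\ge2L+2\ln K\}\le1/K.$$

For large $C_0$, the relays therefore freeze within the $V$ repetitions, except with probability $1/K$. The exceptional event contributes at most $\bar\ell$ to the expected error.

*Few loads are wrongly shed.* By Lemma 1(a), only visits to critical nodes shed loads outside $\mathcal A^*$. At such a visit $y\le2R\le2\mu$, so the sweep continues only while

$$Z_k\le2\sigma+2\varepsilon+\rho_ky/8\le4\sigma+\rho_k\mu/4.$$

By Lemma 2(b), each critical visit sheds at most $97\sigma$ in expectation.

When the relays freeze, the residual is at most $\Delta+\varepsilon$. The final sweep then continues only while $Z_k\le\Delta+3\varepsilon$, so it sheds $O(\sigma)$ in expectation, again by Lemma 2(b). Summing these contributions and applying (1) proves the claim. ∎

### C. The Lower Bound

The hard instances place the keys at the pivots of a binary search for a hidden integer. Each load must decide on which side of that integer it lies. It learns nothing from its own trip, because its decision is over by then.

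**Proposition 3.** *Let $g=\lfloor\varepsilon/\bar\ell\rfloor+1$. Let $b,q$ be positive integers with $q$ even, put $N=gq$, and assume $2^bN\le K$. There is a random instance with common readings, $N$ loads of size $\bar\ell$, and $P=N\bar\ell/2$, on which every $T$-stage scheme satisfies*

$$\mathbb E\operatorname{err}(S_T)\ \ge\ \frac{N\bar\ell}{2}\left[1-\sqrt{\frac2b\ln\binom{T+q}{q}}-\sqrt{\frac1N+\frac1b}\,\right]. \tag{5}$$

*Proof.* Let $u$ be a uniformly random integer with binary digits $u_1\dots u_b$, most significant first. For $1\le j\le b$, let $\pi_j(u)$ be the $b$-digit integer with digits $u_1\dots u_{j-1}10\dots0$. Then $\pi_j(u)\le u$ if and only if $u_j=1$.

Choose $j_1,\dots,j_N$ independently and uniformly from $\{1,\dots,b\}$, and give load $i$ the key

$$z_i=N\pi_{j_i}(u)+i-1.$$

These keys are distinct and smaller than $K$. The set $\Lambda=\{i:u_{j_i}=1\}$ is an initial segment in key order, and $\mathcal A^*$ consists of the first $N/2$ loads.

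The indicators $u_{j_i}$ have mean $1/2$, variance $1/4$, and pairwise covariance $1/(4b)$. Consequently,

$$\mathbb E|\Lambda\triangle\mathcal A^*|=\mathbb E\big||\Lambda|-N/2\big|\le\frac N2\sqrt{\frac1N+\frac1b}. \tag{6}$$

We supply the readings

$$y(t)=P-g\bar\ell\,\lfloor |S_t|/g\rfloor,$$

whose error is at most $(g-1)\bar\ell\le\varepsilon$. The numbers $\lfloor|S_t|/g\rfloor$ form a nondecreasing sequence in $\{0,\dots,q\}$. Hence there are at most $\binom{T+q}{q}$ possible reading sequences.

Fix the random numbers of the scheme, and fix a load $i$. Let $\Pi$ be the reading sequence of the *modified* execution in which load $i$ is prevented from tripping and all other loads follow the scheme. Then $\Pi$ is a function of $u$ and of the indices $j_{i'}$ with $i'\ne i$. In particular, $j_i$ is independent of $(u,\Pi)$.

The true and modified executions coincide until the first stage in which the rule of load $i$ calls for a trip. Thus $i\in S_T$ if and only if that rule, applied to $z_i$ and $\Pi$, calls for a trip in some stage. The indicator of $\{i\in S_T\}$ is therefore a function of $(j_i,u_{<j_i},\Pi)$, where $u_{<j}=(u_1,\dots,u_{j-1})$.

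By independence and the chain rule,

$$H(u_{j_i}\mid j_i,u_{<j_i},\Pi)=\frac1b\sum_{j=1}^bH(u_j\mid u_{<j},\Pi)=\frac{H(u\mid\Pi)}b\ \ge\ \ln2-\frac1b\ln\binom{T+q}{q}.$$

Let $p_i=\Pr\{i\in S_T\triangle\Lambda\}$. By Fano's inequality, the left side is at most the binary entropy of $p_i$, which is at most $\ln2-2(p_i-1/2)^2$. Hence

$$p_i\ge\frac12-\sqrt{\frac1{2b}\ln\binom{T+q}{q}}.$$

Sum over $i$, subtract (6), and multiply by $\bar\ell$. Averaging over the random numbers of the scheme gives (5). ∎

**Remark 2.** The bound is not confined to small systems. If the key range has room, one may add any fixed loads below and above these keys, and increase $P$ by the demand added below. Round only the contribution of the $N$ original loads in the readings. The added loads act as functions of earlier readings, so the number of reading sequences does not grow, and the proof is unchanged.

### D. Proof of Theorem 1

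*Upper bound.* Let $d=\lceil T^{1/8}\rceil$. Then $h\le9\ln K/\ln T$. Since $(\ln K)^3\le T^{3/4}$, we have $T_d=O(T^{7/8})$, which is at most $T$ for large $K$. Proposition 2 now applies.

*Lower bounds.* Take $\gamma=1/4096$ and $b=\lfloor\frac12\log_2K\rfloor$. For large $K$, we have $\frac12\ln K\le b\le\ln K$. Choose $q$ as follows.

- For (i), let $q=2\lfloor b/(64\ln(T+1))\rfloor$, and use $\binom{T+q}{q}\le(T+1)^q$.
- For (ii), let $q$ be the largest even integer with $q+1\le e^{b/(32T)}$, and use $\binom{T+q}{q}\le(q+1)^T$.

In both cases, for large $K$,

$$q\ge32,\qquad b\ge32,\qquad \ln\binom{T+q}{q}\le\frac b{32},\qquad N=gq\le\sqrt K.$$

Proposition 3 applies, and each square root in (5) is at most $1/4$. Since $g\bar\ell\ge\sigma/2$, we obtain

$$\mathbb E\operatorname{err}(S_T)\ge N\bar\ell/4\ge\sigma q/8. \tag{7}$$

In case (i), $q\ge b/(64\ln(T+1))$. In case (ii), $q\ge\frac12K^{1/(64T)}$. The random instance has fixed $P$, a fixed number of loads, and fixed demands, so knowing these does not help. ∎

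### E. Proof of Theorem 2

The algorithm always sheds at least $P$ by property (b). By Lemma 3(a), all sweeps are regular except with probability $\delta/2$.

Every unfrozen relay has $y>\Delta\ge C_1s$. All numerical inequalities below hold once $C_1$ is large enough. Subscripts identify relays.

*Step 1: the extra stage is safe.* Suppose that the sweep of a visit is regular and that some load trips in the extra stage. By (3),

$$\mu\le32a(R+\varepsilon)+7s<R/2. \tag{8}$$

*Step 2: the verdicts agree.* Consider a visit with a regular sweep in which no relay is frozen and all relays test the same node. There are three cases.

1. Some load $j$ in the node remains live. Then $\hat\mu_j>ay_j$, so (3) gives $\mu>ay_j/2$. Every relay $i$ then has
$$\hat\mu_i>(ay_j/2-7s)/32>a^2y_i,$$
and all relays open the node.

2. All loads in the node are shed, and some relay $j$ has $\hat\mu_j>a^2y_j$. Then $\mu>a^2y_j/2$. Every relay $i$ observes a drop of at least $\mu-2\varepsilon>2a^3y_i$, and again all relays open the node.

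3. All loads in the node are shed, and every relay $j$ has $\hat\mu_j\le a^2y_j$. Each relay compares a number within $2\varepsilon$ of $\mu$ with a number within $\varepsilon$ of $\xi R$. The verdicts agree unless
$$|\mu-\xi R|\le3\varepsilon. \tag{9}$$

In every case, a verdict of open implies $\mu\ge a^3R/2$. This is impossible at a leaf, so the convention for leaves changes no verdict. A verdict of closed implies that the node contains no live load.

*Step 3: near-ties are rare.* Call a visit *clean* if all earlier sweeps were regular, no earlier visit satisfied (9), and no relay is frozen at its start. By Step 2, all relays test the same node in a clean visit.

The quantities $\mu$ and $R$ are fixed before $\xi$ is drawn. Hence (9) has conditional probability at most $6\varepsilon/(a^3R)$, and it is impossible unless

$$a^3R/2\le\mu\le3a^3R. \tag{10}$$

If (10) holds and the sweep is regular, then $\hat\mu_i\le2\mu\le ay_i$ for every $i$. The whole node is then shed, and the residual falls to at most $(1-a^3/2)R$.

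The residuals of the clean visits satisfying (10) therefore decrease geometrically, and each is at least $\Delta/2$. Their reciprocals sum to at most $4/(a^3\Delta)$. The probability that (9) occurs in some clean visit is thus at most

$$\frac{24\varepsilon}{a^6\Delta}\le\frac\delta2.$$

From now on, assume that all sweeps are regular and that (9) occurs in no clean visit. This event has probability at least $1-\delta$.

*Step 4: before the first freeze.* Lemma 1 applies. Since every opened node has $\mu\ge a^3R/2$, at most $2a^{-3}(h+1)(1+\ln K)$ nodes are opened. For large $C_0$, some relay therefore freezes within the $V$ repetitions.

A critical node has $\mu\ge R$, so (8) rules out trips in its extra stage. By Lemma 4, the demand shed outside $\mathcal A^*$ before the first freeze is at most $117s(h+1)$.

*Step 5: after the first freeze.* The residual is now at most $\Delta+\varepsilon$. The remaining relays may disagree, but Lemma 4 and (8) still hold.

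Any further visit involving an unfrozen relay has $R>\Delta-\varepsilon$ and sheds at most $\max\{117s,R/2\}<R$. These visits therefore shed at most $\Delta+\varepsilon$ in total.

No load participates in the final sweep after that sweep has shed more than $\Delta+3\varepsilon$. By Lemma 3(b), it sheds at most $9(\Delta+3\varepsilon+s)$. Combining these bounds with Step 4 and (1) gives the asserted error bound.

*Step 6: optimality.* Take $d=\lceil T^{1/8}\rceil$. For fixed $\delta$ and $\varepsilon\ge\bar\ell\ln T$, the error bound is $O(\varepsilon\ln K/\ln T)$.

Conversely, the error in (7) never exceeds $N\bar\ell$ and has mean at least $N\bar\ell/4$. It is therefore at least $N\bar\ell/8$ with probability at least $1/7$, and the same is true for some fixed instance. Common readings are a special case of individual readings, so the lower bound follows. ∎

### F. Proof of Proposition 1

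For the upper bound, divide the keys into at most $T$ consecutive intervals of length at most $\lceil K/T\rceil$. In stage $t$, shed the loads of interval $t$ if the residual is positive. The resulting set contains $\mathcal A^*$ and exceeds it only within the last interval shed.

For the lower bound, let $n=\lfloor K/(2T+2)\rfloor$, assume $n\ge1$, and set $P=n\bar\ell$. For each key, record the first stage in which a load of size $\bar\ell$ with that key trips when all its readings equal $P$. Record "never" if there is no such stage.

There are $T+1$ possible records, so some $2n$ keys have the same one. On the instance consisting of these $2n$ loads, either all trip simultaneously or none trips. In both cases the error is $n\bar\ell$. ∎

## V. APPLICATION TO SWING NETWORKS

We now show how the readings of Assumption 2 arise physically. Consider a lossless network

$$M_j\ddot\theta_j+D_j\dot\theta_j=U_j-P_j-\sum_kF_{jk},\qquad F_{jk}=-F_{kj},$$

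with $M_j>0$ and $D_j\ge0$. Here $\theta_j$ is the phase deviation at bus $j$, and $U_j$ is the demand shed there. The constant disturbances satisfy $\sum_jP_j=P$. The flows $F_{jk}$ may be nonlinear. Put $M=\sum_jM_j$ and $D=\sum_jD_j$.

Let each stage have length $\tau$, with trips occurring only at its beginning. An initial window without trips supplies $y_j(0)$. Let $\varphi$ be the symmetric triangular function on a stage that vanishes at both ends and has integral one.

**Proposition 4.** *Suppose that $|\theta_j-\theta_k|\le\Theta$ for all buses throughout the execution. Then the local readings*

$$y_j=-\int\varphi\,(M\ddot\theta_j+D\dot\theta_j)$$

*satisfy Assumption 2 with $\varepsilon=\Theta\,(16M/\tau^2+4D/\tau)$.*

*Proof.* Summing the swing equations gives $\sum_k(M_k\ddot\theta_k+D_k\dot\theta_k)=-r$, and $r$ is constant within a stage. Therefore

$$y_j-r=-\sum_k\int\varphi\,(M_k\ddot\psi_k+D_k\dot\psi_k),\qquad\psi_k=\theta_j-\theta_k.$$

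On a stage $[0,\tau]$, integration by parts gives

$$\Big|\int\varphi\ddot\psi_k\Big|=\frac4{\tau^2}\big|\psi_k(0)-2\psi_k(\tau/2)+\psi_k(\tau)\big|\le\frac{16\Theta}{\tau^2},\qquad\Big|\int\varphi\dot\psi_k\Big|\le\frac{4\Theta}\tau.$$

Summing over $k$ proves the bound. The reading errors depend only on the past trajectory. ∎

Theorem 2 thus applies to relays that know $M$, $D$ and $\Theta$ and measure only their own phase. Synchronism is a hypothesis here. We do not prove that shedding preserves it, and we do not model line limits or voltage dynamics.

## VI. CONCLUSIONS

Imbalance measurements alone allow randomized relays to follow a priority order up to a logarithmic error, even when trips cannot be undone. For common readings, and in the range of Theorem 1(i), the optimal error is $\Theta((\bar\ell+\varepsilon)\ln K/\ln T)$. A smaller worst-case error in that range requires something outside the model, such as the communication network of [1].

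Two gaps remain. We have no matching upper bound for fewer than $(\ln K)^4$ stages. For individual readings with $\varepsilon<\bar\ell\ln T$, our bounds differ by a factor of up to $O(\ln T)$.

## APPENDIX

*Proof of Lemma 1.* Every load whose key precedes the current node $v$ lies in a closed node and has been shed. Since $R>0$, some load of $\mathcal A^*$ is live, so the marginal key does not precede $v$.

Thus $v$ either lies entirely before the marginal key or contains it. In the second case, $v$ contains every live load of $\mathcal A^*$. Writing $S$ for the current shed set, we get

$$\mu\ge w(\mathcal A^*\setminus S)\ge P-w(S)=R.$$

This proves (a).

For (b), consider two successive visits at the same depth, with residuals $R$ and $R'$. All loads of the first node are shed before the second visit. Hence $R'\le R-\mu$, and $\mu/R\le\ln(R/R')$.

All these residuals lie in $[\bar\ell,K\bar\ell]$. At each depth, the terms other than the last therefore sum to at most $\ln K$, and the last is at most one. There are $h+1$ depths. ∎

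*Proof of Lemma 2.* Draw the coins for all steps in advance. Let $\tilde Z_k$ be the demand that would be shed through step $k$ if no load withdrew. Then $Z_k\le\tilde Z_k$, with equality if step $k$ is performed. Each load contributes to $\tilde Z_k$ independently, with probability

$$\beta_k=1-\prod_{j\le k}(1-\rho_j)\in[\rho_k,2\rho_k].$$

Given the sets that would be shed through steps $k+1,\dots,J$, a load in the first of these sets contributes to $\tilde Z_k$ with probability $\beta_k/\beta_{k+1}$. Hence $\tilde Z_k/\beta_k$ is a nonnegative martingale in decreasing $k$, with mean $\mu$. Doob's maximal inequality gives (a).

For (b), put $m_k=\rho_k\mu$. Then $m_0\le\bar\ell$, and the expected demand shed is at most

$$\bar\ell+\sum_{k<J}2m_k\Pr\{\tilde Z_k\le B+m_k/4\}.$$

Since $m_k$ doubles with $k$, the terms with $m_k<4B$ sum to at most $16B$.

For the other terms, $B+m_k/4\le\frac12\mathbb E\tilde Z_k$ and $\mathbb E\tilde Z_k\ge m_k$. The Chernoff bound makes the probability at most $e^{-m_k/(8\bar\ell)}$. Finally,

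$$\sum_k2m_ke^{-m_k/(8\bar\ell)}\le4\sum_k\int_{m_k/2}^{m_k}e^{-t/(8\bar\ell)}\,dt\le32\bar\ell.\qquad∎$$

*Proof of Lemma 3.* For $0\le t\le1$, we have $e^t-1\le2t$ and $1-e^{-t}\ge t/2$. Conditionally on the past, independence of the coins therefore gives

$$\mathbb E\,e^{(X_k-2x_k)/\bar\ell}\le1,\qquad\mathbb E\,e^{(x_k/2-X_k)/\bar\ell}\le1.$$

Iterating the first inequality gives $\mathbb E\exp\big((Z_k-2\sum_{j\le k}x_j)/\bar\ell\big)\le1$. By Markov's inequality, each of the three inequalities in (2) fails with probability at most $e^{-s/\bar\ell}$. A union bound proves (a).

For (b), let $k$ be the last step with a participant. If $k=0$, then $x_0\le\bar\ell$ and $Z_0\le3s$.

Otherwise $X_{k-1}\le Z_{k-1}\le B$, so (2) gives $x_{k-1}\le2(B+s)$. The set of participants only shrinks, so $x_k\le2x_{k-1}$. Hence

$$Z_k\le B+8(B+s)+s=9(B+s).\qquad∎$$

*Proof of Lemma 4.* Recall that $s\ge\max\{\varepsilon,\bar\ell\}$. A load participates in step $k+1$ only if $Z_k\le12s$. Lemma 3(b) then gives the bound $117s$.

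If some load withdraws after step $k$, then $Z_k>8s$, and every unfrozen relay observes a drop greater than $5s$. Consequently, no load withdraws before the step in which a given unfrozen relay first observes such a drop.

If the relay never observes such a drop, then all participating loads trip. In that case $\mu=Z_J\le7s$ and $\hat\mu=0$, so (3) holds.

Otherwise, let $k$ be the first such step, so that $\hat\mu=s/\rho_k$. By (2),

$$3s<Z_k\le4\rho_k\mu+s,$$

which gives $\hat\mu<2\mu$.

If $k=0$, then $\mu\le K\bar\ell\le\hat\mu$. If $k\ge1$, then $Z_{k-1}\le7s$, and (2) gives

$$\rho_{k-1}(\mu-7s)\le x_{k-1}\le2(X_{k-1}+s)\le16s.$$

Therefore $\mu\le32\hat\mu+7s$. ∎

## REFERENCES

[1] A. Aghajan, M. Jimenez-Aparicio, M. E. Ropp, and J. I. Poveda, "Distributed priority-based load shedding over time-varying communication networks," arXiv:2412.18033.

[2] I. R. Fitri and J.-S. Kim, "Distributed dual gradient tracking for priority-considered load shedding," arXiv:2108.13271.

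[3] C. Zhao, U. Topcu, N. Li, and S. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[4] A. Kasis, N. Monshizadeh, and I. Lestas, "Primary frequency regulation in power grids with on-off loads: chattering, limit cycles and convergence to optimality," arXiv:1908.08077.

[5] S. P. Nandanoori, S. Kundu, D. Vrabie, K. Kalsi, and J. Lian, "Prioritized threshold allocation for distributed frequency response," arXiv:1806.02472.

[6] V. Shah, N. B. Mehta, and R. Yim, "Optimal timer based selection schemes," arXiv:0909.1241.

[7] J. I. Capetanakis, "Tree algorithms for packet broadcast channels," *IEEE Trans. Information Theory*, vol. 25, 1979.

[8] A. G. Greenberg, P. Flajolet, and R. E. Ladner, "Estimating the multiplicities of conflicts to speed their resolution in multiple access channels," *J. ACM*, vol. 34, 1987.

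[9] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Computer and System Sciences*, vol. 57, 1998.

[10] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *Proc. ACM Symposium on Theory of Computing*, 2022.
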